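\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{prop}[Thm]{Proposition}
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\Ud}{\mathrm U_d}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{\sc When Transport Principal Curves Find the Curve\\ a sharp curvature threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal curves based on measure transportation are images of radii under a center-outward quantile map. They are meant to reveal a curve near which the data lie. We show that their ability to do so is governed by the constant $2\pi$. Let the data lie within distance $\delta$ of a $C^2$ arc, the graph of a function $g$ over a direction $u$, and let $f$ be the continuous density of the noiseless abscissa. If $|g''|<2\pi f$, the principal curves with directions $\pm u$ follow the arc within $O(\delta)$, except for two end pieces of explicitly bounded mass. This holds in every dimension and for every reference distribution with a radially nonincreasing density. From $n$ observations, the error is $O(\delta+(\log n/n)^2)$ for semi-discrete transport, which is the optimal order, and $O(\delta+\log^2 n/n)$ for a balanced polar grid with random directions. The constant cannot be increased. If a symmetric convex planar arc exceeds the threshold at its vertex, the principal curve cuts across the bend along a chord and the estimators are inconsistent. For graphs of higher dimension, we prove recovery outside a set whose mass is controlled by curvature and slope. We also show that no bound on the ratio of curvature to density ensures exact recovery of surfaces.
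\end{abstract}

\section{Introduction}

If a distribution is concentrated near a line, Principal Component Analysis (PCA) finds that line. The first thing to ask of a nonlinear PCA, ever since the principal curves of Hastie and Stuetzle (1989), is that it should do the same for a curve.

Two recent proposals rest on measure transportation. Both push a spherical reference distribution forward to the distribution of the data by the gradient $Q$ of a convex function. Both take as principal curves the images under $Q$ of lines or halflines through the origin. Gunsilius and Schennach (2023) use a Gaussian reference. Hallin, Nordhausen and Radojicic (2026), henceforth HNR, use the spherical uniform $\Ud$, so that $Q$ is the center-outward quantile function of Hallin et al.\ (2021). They select one-sided directions by an arc-length criterion.

\subsection{The recovery problem}

HNR prove that their empirical curves converge to their population curves. This leaves open whether the population curves are close to the curve that generated the data. The numerical evidence is mixed. In HNR's examples, a banana-shaped sample is followed closely, whereas the Gunsilius--Schennach curve cuts across the bend of an oceanographic profile.

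The available theory does not decide the question. The regularity theorem of Figalli (2018) needs a density bounded away from zero and infinity on compact sets, and such bounds degenerate as the data concentrate on a curve. The limiting map can indeed be discontinuous. Recent sharp stability theorems for transport potentials and maps (Letrouit and Manole, 2026; Wang and Wang, 2026) give bounds in $L^2$ of the reference, whereas a principal curve is the restriction of $Q$ to a null set.

\subsection{A curvature threshold}

Let the noiseless data be $(T,g(T))$, where $T$ is the coordinate along a direction $u$. Our starting point is an inequality that holds in every dimension and for every reference with a radially nonincreasing density. If the principal curve jumps from abscissa $a$ to abscissa $b$, then
\begin{equation}\label{jump}
\mathrm P(a<T<b)\le \frac1{2\pi}\int_a^b|g''(t)|\,dt .
\end{equation}
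No jump is therefore possible when $T$ has a density $f>|g''|/2\pi$. We obtain the following results for $C^2$ arcs with continuous positive densities.

\emph{Below the threshold}, principal curves follow the arc at the level of the noise, which only has to be bounded (Theorem~\ref{T:noise}). Their empirical versions converge at rates whose exponents do not depend on the ambient dimension, and the semi-discrete version attains the optimal rate for curve estimation (Theorem~\ref{T:rates}). With a bounded reference, two end pieces of the arc may be left out, and we bound their mass.

\emph{Above the threshold}, recovery can fail even without noise. The center of a convex planar arc cannot sit at an interior point where curvature exceeds $2\pi$ times density. For a symmetric arc that exceeds the threshold at its vertex, the center opens into a chord whose endpoints solve an explicit equation (Theorem~\ref{T:sharp}). The estimators are then inconsistent (Theorem~\ref{T:limits}).

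The bounds are uniform over compact sets of directions that satisfy the threshold, so they apply to data-driven directions. For arcs of small slope, the threshold is sharp for the whole procedure, including selection by HNR's criterion evaluated at a fixed number of radii (Theorem~\ref{T:select}). For manifolds of dimension $k\ge2$, we prove recovery of all but a controlled fraction of the mass (Theorem~\ref{T:manifold}). The threshold itself does not extend to surfaces (Proposition~\ref{P:surface}).

\subsection{Earlier work}

Transport onto a curve is a case of transport between unequal dimensions (Chiappori, McCann and Pass, 2017; McCann and Pass, 2020). The tractable case of that theory is the \emph{nested} one. There, the hyperplanes sent to distinct points of the curve do not cross anywhere in the support of the reference. Nenna and Pass (2020) obtain nestedness by comparing the mass of an interval with the mass swept out between two level sets, and this is the closest precedent of \eqref{jump}. Nestedness is too strong for our purpose. With a Gaussian reference, for instance, it fails for every curved arc. We allow discontinuities and exclude them along one line only.

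The factor $1/2\pi$ is the one in the integral-geometric formula for total curvature (Milnor, 1950). The minimax rate $(\log n/n)^2$ for noiseless curves is due to Genovese et al.\ (2012) and Kim and Zhou (2015). The proof of Theorem~\ref{T:manifold} uses the method of sliding paraboloids (Jensen, 1988; Savin, 2007). We know of no earlier recovery guarantee for transport-based principal curves.

Section~\ref{S:pop} contains the population results. Section~\ref{S:emp} defines the estimators and Section~\ref{S:asym} gives their asymptotics. Section~\ref{S:banana} works out the banana-shaped example and Section~\ref{S:concl} concludes. The proofs are in the Appendix.

\section{Principal curves of distributions near a curve}\label{S:pop}

\subsection{Quantile maps and principal curves}

Let $d\ge2$. A \emph{reference} is a probability measure $\mu$ on $\R^d$ with density $\rho(|x|)$, where $\rho$ is nonincreasing. The interior of its support is an open ball $B$ of radius $R\in(0,\infty]$. Examples are the standard Gaussian and $\Ud$, for which $\rho(r)\propto r^{1-d}$ and $R=1$.

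Let $\mathrm P$ have compact support $K$. By McCann (1995), there is a convex function $\phi$ on $B$, unique up to a constant, whose gradient pushes $\mu$ forward to $\mathrm P$. The quantile map is the subdifferential $Q=\partial\phi$, and $Q(0)$ is the \emph{center}. Put $\Psi(y)=\sup_{x\in B}\{x\cdot y-\phi(x)\}$, a lower semicontinuous function. Since $\nabla\phi\in K$ almost everywhere, Theorem~25.6 of Rockafellar (1970) gives
\begin{equation}\label{rep}
\phi(x)=\max_{y\in K}\{x\cdot y-\Psi(y)\},\qquad Q(x)=\conv\{y\in K: y\text{ attains this maximum}\}.
\end{equation}
We use \eqref{rep} to extend $\phi$ to $\R^d$, and we say that the maximizers are \emph{matched} with $x$. The set of matched pairs is closed, carries a coupling of $\mu$ and $\mathrm P$, and is monotone:
\begin{equation}\label{mono}
(x-x')\cdot(y-y')\ge0\quad\text{for all matched pairs }(x,y),\ (x',y').
\end{equation}

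For a unit vector $u$, define the \emph{principal curve}
\[
\cL_{\mathrm P}(u)=\bigcup_{|r|<R}Q(ru).
\]
For $\mu=\Ud$, it consists of the center and the two one-sided curves with directions $u$ and $-u$, with their jumps filled in. Recall that the $2d$ principal directions of HNR always come in such antipodal pairs. The projection of $\cL_{\mathrm P}(u)$ on $u$ is the range of the subdifferential of $r\mapsto\phi(ru)$, hence an interval.

\subsection{Recovery below the threshold}

\begin{assumption}\label{A:curve}
The set $M\subset\R^d$ is a compact simple $C^2$ arc, with unit tangent $\tau$ and curvature $\kappa$. The distribution $\mathrm P_0$ has a continuous positive density $p$ with respect to arc length on $M$.
\end{assumption}

Call $u$ a \emph{graph direction} if $u\cdot\tau$ does not vanish on $M$. In coordinates in which $u=e_1$, we can then write
\[
M=\{c(t)=(t,g(t)):t\in I\},\qquad g:I\to\R^{d-1},
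\]
where $I$ is a compact interval. Let $f$ be the density of $T=u\cdot Y$ when $Y\sim\mathrm P_0$. Call a graph direction \emph{admissible} if
\begin{equation}\label{thr}
|g''(t)|<2\pi f(t)\qquad\text{for all }t\in I .
\end{equation}
Admissible directions form an open set $\cA$. Since $c'=\tau/(u\cdot\tau)$ and $f=p/|u\cdot\tau|$, differentiation gives
\begin{equation}\label{intr}
\frac{\kappa}{p}\le\frac{|g''|}{f}\le\frac{\kappa}{p\,(u\cdot\tau)^2}.
\end{equation}
Thus $u$ is admissible as soon as $\kappa<2\pi p\,(u\cdot\tau)^2$ on $M$.

The mass lost at the ends of $M$ is measured by
\[
e(u)=\mu\{x:N_u(x)\ge R\},\qquad N_u(x)=\max_{t\in I}\,x\cdot c'(t).
\]
For the Gaussian reference, $e(u)=0$. For $\Ud$ and $\beta=\max|g'|$, we have $e(u)\le C_d\beta^{d+1}$. Indeed, a point $x=(x_1,z)$ of the unit ball with $N_u(x)\ge1$ satisfies $|z|\le2\beta$ and $1-x_1\le2\beta^2$.

\begin{Thm}\label{T:jump}
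Let $\mu$ be any reference.
\begin{itemize}
\item[(i)] Let $\mathrm P$ be any distribution carried by the graph of a $C^2$ function $g:I\to\R^{d-1}$ over $u$. If $|r|<R$ and the projection of $Q(ru)$ on $u$ is $[a,b]$, then \eqref{jump} holds.
\item[(ii)] Let Assumption~\ref{A:curve} hold, $\mathrm P=\mathrm P_0$ and $u\in\cA$. Then $Q(ru)$ is a single point of $M$ for every $|r|<R$. The principal curve is a subarc of $M$, and each of the two end pieces that it omits has mass at most $e(u)$.
\end{itemize}
\end{Thm}

For a set $\cL\subset\R^d$, put
\[
\err_u(\cL)=\sup_{y\in\cL}\big|y-c(\pi_I(u\cdot y))\big|,
\]
where $\pi_I$ is the nearest-point map onto $I$. For a principal curve, this bounds the Hausdorff distance between $\cL$ and the subarc $\{c(\pi_I(u\cdot y)):y\in\cL\}$, which we call the subarc \emph{traced} by $\cL$.

From now on, $\cK$ is a compact subset of $\cA$. In Theorems~\ref{T:noise} and~\ref{T:rates}, the constant $C$ depends only on $d$, on upper bounds for $f$ and $|g'|$, and on a positive lower bound $\gamma$ for $f-|g''|/2\pi$, all taken uniformly over $u\in\cK$.

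\begin{Thm}\label{T:noise}
Let Assumption~\ref{A:curve} hold and let $\mu$ be any reference. Let $\mathrm P$ be the distribution of $Y+\xi$, where $Y\sim\mathrm P_0$, $|\xi|\le\delta\le1$, and $\xi$ may depend on $Y$. Then $\err_u(\cL_{\mathrm P}(u))\le C\delta$ for all $u\in\cK$.
\end{Thm}

The proof shows that jumps have length $O(\sqrt\delta)$. A chord of that length stays within $O(\delta)$ of the arc.

\subsection{Failure above the threshold}

Consider planar arcs $c(t)=te_1+g(t)e_2$ in $\R^d$, where $g$ is now real-valued and $g''>0$. Call such a model \emph{symmetric} if $I=-I$ and both $g$ and $f$ are even. At the vertex $c(0)$ of a symmetric model, $\kappa=g''(0)$ and $p=f(0)$.

\begin{Thm}\label{T:sharp}
Let Assumption~\ref{A:curve} hold for such an arc, let $\mathrm P=\mathrm P_0$, and let $\mu$ be any reference.
\begin{itemize}
\item[(i)] If the center is a single point other than an endpoint of $M$, then $\kappa\le2\pi p$ at that point.
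\item[(ii)] If the model is symmetric and $g''(0)>2\pi f(0)$, then the center contains a chord $[c(-t_*),c(t_*)]$, where $t_*>0$ solves
\begin{equation}\label{chord}
\int_{-t_*}^{t_*}f(t)\,dt=\frac1\pi\arctan g'(t_*).
\end{equation}
In particular, no principal curve is contained in $M$. The curve $\cL_{\mathrm P_0}(e_1)$ contains no point $c(t)$ with $|t|<t_*$. If \eqref{chord} has only one positive solution, the center is exactly that chord.
\end{itemize}
\end{Thm}

Equation \eqref{chord} says that the mass of the skipped arc equals its turning angle divided by $2\pi$. Like the threshold, it involves neither the dimension nor the reference.

\subsection{Principal manifolds}

Let $V=\R^k\times\{0\}$ with $1\le k<d$, and write $y=(t,y_\perp)$. The \emph{principal manifold} is $\cM_{\mathrm P}(V)=\bigcup_{x\in V\cap B}Q(x)$. In HNR's construction, it corresponds to $k$ antipodal pairs of directions. The next result needs no density and applies to empirical distributions as well.

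\begin{Thm}\label{T:manifold}
Let $\mu$ be any reference and $\kappa_0>0$. Let $g:\{|t|\le D\}\to\R^{d-k}$ be of class $C^2$, with $|Dg(t)w|\le\beta$ and $|D^2g(t)(w,w)|\le\kappa_0$ for all unit vectors $w\in\R^k$. Let $X\sim\mathrm P$ take its values in $\{|t|\le D,\ |y_\perp-g(t)|\le\delta\}$, where $\delta\ge0$. Then, for all $\lambda\in(0,1]$,
\[
\mathrm P\Big\{\dist\big(X,\cM_{\mathrm P}(V)\big)>\frac{8\delta}\lambda\Big\}\le\sqrt{k(d-k)}\,\big(2\kappa_0D+\beta+\lambda\big).
\]
\end{Thm}

Suppose that $\delta=0$ and $Dg(0)=0$. Then all but a fraction $3\sqrt{k(d-k)}\,\kappa_0D$ of the data lie exactly on the principal manifold, although they may avoid every affine subspace of dimension $k$ almost surely. The order $\kappa_0D$ cannot be improved in general. For $k=1$ and $g(t)=\kappa_0t^2/2$, take $f$ small enough on $[-D/2,D/2]$ in Theorem~\ref{T:sharp}(ii). The skipped mass is then at least $\pi^{-1}\arctan(\kappa_0D/2)$.

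For curves, \eqref{jump} shows that a lower bound on the density keeps the principal curve inside $M$. For surfaces it does not.

\begin{prop}\label{P:surface}
Let $\mu=\mathrm U_3$ and $k=2$. There is a disc $\Omega\subset\R^2$ with the following property. For every $\kappa_0\in(0,1]$, the graph of $g(t)=\kappa_0|t|^2/2$ over $\overline\Omega$ carries a distribution $\mathrm P$ whose $V$-marginal dominates $(32\pi)^{-1}$ times Lebesgue measure on $\Omega$, and such that $\cM_{\mathrm P}(V)$ is not contained in that graph.
\end{prop}

\section{Empirical principal curves}\label{S:emp}

Let $\mathrm P_n$ be the empirical distribution of $X_1,\dots,X_n$. We consider two estimators.

The \emph{semi-discrete} curve is $\cL_{\mathrm P_n}(u)$, for any reference $\mu$. It is based on the empirical quantile map studied by Ghosal and Sen (2022).

The \emph{grid} curve is based on $\Ud$. Let $n=n_Rn_S$ with $n_S$ even. Consider the $n$ points $\pm r_j\theta_i$, where $r_j=j/(n_R+1)$ for $j\le n_R$ and $\theta_1,\dots,\theta_{n_S/2}$ are unit vectors. Let $Q_n$ be an assignment of observations to gridpoints that minimizes the sum of squared distances. We again call the pairs $(x,Q_n(x))$ matched, and they satisfy \eqref{mono}. For a grid direction $u$, let $\cL^{\rm grid}_n(u)$ be the polygon through
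\[
Q_n(-r_{n_R}u),\ \dots,\ Q_n(-r_1u),\ Q_n(r_1u),\ \dots,\ Q_n(r_{n_R}u).
\]
It joins two antipodal empirical sign curves of HNR, with no smoothing or regularization.

To select a direction, fix $m\ge1$. For $l=0,\dots,m$, let $\varrho_l$ be the grid radius nearest to $l/(m+1)$. Let $\hat u_n$ maximize, over the grid directions, the following polygonal version of HNR's expected squared arc length:
\begin{equation}\label{crit}
\Lambda_n(u)=\frac1m\sum_{j=1}^m\Big(\sum_{l=1}^j|Q_n(\varrho_lu)-Q_n(\varrho_{l-1}u)|\Big)^2 .
\end{equation}

\section{Large-sample asymptotics}\label{S:asym}

Assumption~\ref{A:curve} and the following two assumptions hold throughout this section.

\begin{assumption}\label{A:data}
The observations are $X_i=Y_i+\xi_i$, where $Y_1,Y_2,\dots$ are i.i.d.\ with distribution $\mathrm P_0$ and $|\xi_i|\le\delta_n\le1$. The errors are otherwise arbitrary. They may depend on $n$ and on all the $Y_j$.
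\end{assumption}

\begin{assumption}\label{A:grid}
The $\theta_i$ are the first terms of an i.i.d.\ uniform sequence on the sphere, independent of the $Y_j$ and $\xi_j$. For $d=2$, the $n_S$ grid directions may instead be equispaced.
\end{assumption}

\begin{Thm}\label{T:rates}
For $n\ge2$, each of the following statements holds with probability at least $1-n^{-2}$.
\begin{itemize}
\item[(i)] For every reference and all $u\in\cK$,
\[
\err_u\big(\cL_{\mathrm P_n}(u)\big)\le C\Big(\delta_n+\frac{\log^2n}{n^2}\Big).
\]
\item[(ii)] For all grid directions $u\in\cK$,
\[
\err_u\big(\cL_n^{\rm grid}(u)\big)\le C\Big(\delta_n+\frac{\log^2n}{n_R^2}+\frac{\log^2n}{n_S^2}\Big).
\]
\end{itemize}
\end{Thm}

For $n_R\asymp n_S$, the bound in (ii) is of order $\delta_n+\log^2n/n$ in every dimension.

No estimator improves on the order in (i) uniformly over models with the same constants. The argument is standard; compare Kim and Zhou (2015). Two parallel segments at distance $\delta_n$ can generate the same data, which accounts for the first term. For the second, let $f=1$ on $[0,1]$ and split $[1/4,3/4]$ into $N=\lceil n/\log n\rceil$ equal cells. On each cell, let $g$ be a bump with $|g''|\le\pi$, height of order $N^{-2}$, and an independent random sign. With probability tending to one, some cell contains no observation, and the data then carry no information on its sign.

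The next theorem gives the extent of the traced subarc and the behavior above the threshold. There and in Theorem~\ref{T:select}, we let $\delta_n\to0$ and, for grids, $n_R,n_S\to\infty$.

\begin{Thm}\label{T:limits}
Let $\cL_n$ denote either estimator. Almost surely, the following hold along every sequence of directions $u_n\to u$, which are grid directions in the case of the grid curve.
\begin{itemize}
\item[(i)] If $u$ is a graph direction, each of the two end pieces of $M$ not traced by $\cL_n(u_n)$ has $\mathrm P_0$-mass at most $e(u)+o(1)$.
\item[(ii)] In the situation of Theorem~\ref{T:sharp}(ii), if $u\cdot e_1\ne0$, then
\[
\liminf_{n\to\infty}\ \sup_{y\in\cL_n(u_n)}\dist(y,M)>0 .
\]
This covers every graph direction $u$.
\end{itemize}
Both statements also hold for the population curves of Theorem~\ref{T:noise} as $\delta\to0$.
\end{Thm}

Finally, we turn to data-driven directions.

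\begin{Thm}\label{T:select}
\begin{itemize}
\item[(i)] Suppose that any two tangents of $M$ make an angle at most $\alpha<\pi/2$, and that $\kappa<2\pi p\cos^2\alpha$ on $M$. Then there is a compact set $\cK\subset\cA$ that almost surely contains, for all large $n$, the first classical principal direction of the sample and the grid direction nearest to it.
\item[(ii)] Fix $d$, $m$, $\epsilon\in(0,1)$, and a continuous positive density $f$ on $I$. There is $\beta>0$ with the following property. If $M$ is a graph over $e_1$ with abscissa density $f$ and $|g'|\le\beta$, then almost surely, for all large $n$, the maximizer of \eqref{crit} satisfies $(\hat u_n\cdot\tau)^2\ge1-\epsilon/2$ on $M$.

Consequently, if $\kappa\le2\pi(1-\epsilon)p$ on $M$, then $\cL^{\rm grid}_n(\hat u_n)$ almost surely satisfies the bound of Theorem~\ref{T:rates}(ii) for all large $n$. In the situation of Theorem~\ref{T:sharp}(ii), it is inconsistent.
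\end{itemize}
\end{Thm}

Both cases in (ii) occur with $\max\kappa/p$ arbitrarily close to $2\pi$, since a short bend changes the slope very little.

\section{An illustration: the banana}\label{S:banana}

Let $T$ be uniform on $[-1,1]$ and $g(t)=ht^2$, so that $h$ is the ratio of the height of the parabola to its half-width. By Theorems~\ref{T:jump} and~\ref{T:sharp}, the principal curve with direction $e_1$ is a subarc of the parabola if $h<\pi/2$, and it is not if $h>\pi/2$. In the second case, the center is the chord joining the points with abscissae $\pm t_*$, where $t_*$ is the unique positive solution of
\[
\pi t_*=\arctan(2ht_*).
\]
The arc below this chord has mass $t_*$.

The curve underlying HNR's first example, $t\mapsto(0.4t)^2$ on $[-4,4]$, has $h=0.64$ and lies well below the threshold. Now standardize both coordinates of the noiseless parabola to unit variance. Whatever $h$ was, it becomes $\sqrt{15}/2\approx1.94>\pi/2$, and $t_*\approx0.235$. Standardization alone thus makes the principal curve cut across almost a quarter of the data, for the Gaussian reference as well as for $\Ud$.

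\section{Conclusion and outlook}\label{S:concl}

A transport principal curve follows an arc as long as the slope of the arc changes by less than $2\pi$ per unit of probability, and this constant is the best possible. The condition does not depend on the dimension or on the reference. It is invariant under a common rescaling of the coordinates, but not under separate rescalings.

Three questions remain open. We control the arc-length selection only for small slopes and a fixed number of radii. The difficulty is that, for a non-admissible direction, repeated jumps between two arms of the curve all count as length. For $k\ge2$, we do not determine which further conditions on the density would give exact recovery. Finally, our results concern the principal curves and manifolds themselves, and not the curvilinear scores that HNR attach to individual observations.

\appendix
\section*{Appendix}
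\section{Proofs}

\subsection{Two lemmas}

Every reference is a mixture of uniform distributions on centered balls. A functional that is linear in $\rho$ and invariant under dilations therefore takes the same value on all references, and can be computed from the Gaussian. In this way, for $w\in\R^{d-1}$,
\begin{equation}\label{const}
\int_{\R^{d-1}}(z\cdot w)^-\rho(|z|)\,dz=\frac{|w|}{2\pi},\qquad
\int_{\R^{d-1}}|z|\,\rho(|z|)\,dz\le\sqrt{\frac d{2\pi}},
\end{equation}
where $s^-=\max(-s,0)$.

Take coordinates in which $u=e_1$, and write $x=(x_1,z)$ and $y=(y_1,y_\perp)$. Extend $g$ to $\R$ along its tangents at the ends of $I$, so that $g'$ is Lipschitz. Put $L=\max|c'|\ge1$. Every point $y$ within distance $\delta$ of the graph over $I$ satisfies
\begin{equation}\label{tube}
|y_\perp-g(y_1)|\le L\delta .
\end{equation}
Fix $r\in\R$, $a<b$, $\vartheta\in(0,1/4]$ and $s_0,s_1\ge0$. Put $\ell=b-a$, $J=[a+\vartheta\ell,b-\vartheta\ell]$,
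\[
h_x(t)=(x_1-r)t+z\cdot g(t),\qquad
A=\Big\{x:\max_Jh_x\ge\max\{h_x(a),h_x(b)\}-s_0-s_1|z|\Big\}.
\]

\begin{Lemma}\label{L:sweep}
For every reference,
\[
\mu(A)\le\frac1{2\pi}\int_a^b|g''|\,dt+\frac{2\sqrt d\,s_1}{\vartheta\ell}+\mu\Big\{|x_1|\le\frac{2s_0}{\vartheta\ell}\Big\}.
\]
\end{Lemma}

\begin{proof}
Fix $z$, and put $S=s_0+s_1|z|$ and $q(t)=2(t-a)(b-t)/(\vartheta\ell^2)$. Then $q\ge1$ on $J$ and $q(a)=q(b)=0$. If $(x_1,z)\in A$, the function $h_x+Sq$ therefore attains its maximum over $[a,b]$ at an interior point $t$. Its derivative is $x_1-\Phi$, where $\Phi=r-z\cdot g'-Sq'$ is Lipschitz. Hence $x_1=\Phi(t)$, and $\Phi'(t)\ge0$ if this derivative exists.

A Lipschitz function maps null sets to null sets. By the area formula, the section $A_z=\{x_1:(x_1,z)\in A\}$ thus has Lebesgue measure at most
\[
\int_a^b(\Phi')^+dt\le\underbrace{\int_a^b(z\cdot g'')^-dt+\frac{4s_1|z|}{\vartheta\ell}}_{m_1(z)}+\underbrace{\frac{4s_0}{\vartheta\ell}}_{m_0}.
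\]
Split $A_z$ into two sets with measures at most $m_1(z)$ and $m_0$. The density of $\mu$ is nonincreasing in $|x_1|$, so
\[
\int_{A_z}\rho(|x|)\,dx_1\le m_1(z)\rho(|z|)+\int_{|x_1|\le m_0/2}\rho(|x|)\,dx_1 .
\]
Integrate over $z$ and use \eqref{const}.
\end{proof}

\begin{Lemma}\label{L:mono}
Consider a monotone set of pairs $(x,y)$ in which every $y$ satisfies \eqref{tube}. Suppose that it contains $(re_1,y^a)$ and $(r'e_1,y^b)$, where $0\le r'-r\le\eta$, $y^a_1=a$, $y^b_1=b$ and $\ell\ge2L\delta$. Take $s_0=3L\eta\ell$ and $s_1=2L\delta$. If $(x,y)$ belongs to the set and $y_1\in J$, then $A$ contains every point within distance $\eta$ of $x$.
\end{Lemma}

\begin{proof}
Let $t=y_1$. Monotonicity with respect to the two given pairs, together with \eqref{tube}, yields
\[
h_x(t)-h_x(a)\ge-2L\delta|z|,\qquad h_x(t)-h_x(b)\ge-2L\delta|z|-(r'-r)(b-t).
\]
Moving $x$ by at most $\eta$ changes the left-hand sides by at most $L\eta\ell$. It changes $2L\delta|z|$ by at most $2L\delta\eta\le\eta\ell$. The claim follows since $(L+2)\eta\ell\le s_0$.
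\end{proof}

\subsection{Proof of Theorem~\ref{T:jump}}

(i) We may assume that $a<b$. By \eqref{rep}, both $c(a)$ and $c(b)$ are matched with $ru$. Lemmas~\ref{L:sweep} and~\ref{L:mono} with $\delta=\eta=0$ give $\mathrm P(T\in J)\le\mu(A)\le(2\pi)^{-1}\int_a^b|g''|$. Let $\vartheta\downarrow0$.

(ii) Under \eqref{thr}, inequality \eqref{jump} forces $a=b$. Exactly one point of $M$ is therefore matched with $ru$. It depends continuously on $r$, because the set of matched pairs is closed. The bound on the end pieces is the case of a constant sequence in the proof of Theorem~\ref{T:limits}(i) below. \qed

\subsection{Proof of Theorems~\ref{T:noise} and~\ref{T:rates}}

We treat the three curves together. Write $\delta$ for the noise level, and $\mathrm P$ for the distribution being transported, which is $\mathrm P_n$ for the estimators. Put
\[
(\varepsilon,\eta)=(0,0),\qquad\Big(\frac{\log n}n,\,0\Big),\qquad\Big(\frac{\log n}{n_S},\,\frac2{n_R}+\frac\pi{n_S}\Big)
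\]
for the population, semi-discrete and grid curves, respectively. Let $K_2$ be $2\pi$ times the upper bound on $f$, so that $|g''|\le K_2$. Fix $\vartheta=\gamma/(4\gamma+K_2)$.

Call \emph{piece} either a set $Q(ru)$ or an edge of the grid polygon. Let $[a,b]$ be the projection of a piece on $u$. Then $a$ and $b$ are the abscissae of points matched with $ru$ and $r'u$, where $0\le r'-r\le\eta$. We claim that
\begin{equation}\label{gap}
\ell=b-a\le C\big(\sqrt\delta+\varepsilon+\bar\eta\big),\qquad\bar\eta=\eta\log(2+1/\eta),
\end{equation}
with $\bar\eta=0$ if $\eta=0$. In proving this, we may assume that $\ell>2L\delta$.

\medskip\noindent\emph{Step 1: mass of the data.}
Let $J'$ be $J$ shortened by $\delta$ at both ends. It is contained in $I$, and $T\in J'$ implies that the noisy abscissa lies in $J$. By the choice of $\vartheta$,
\[
\int_{J'}f\ge\int_a^b\Big(\frac{|g''|}{2\pi}+\gamma\Big)-\Big(\frac{K_2}{2\pi}+\gamma\Big)(2\vartheta\ell+2\delta)\ge\frac1{2\pi}\int_a^b|g''|+\frac{\gamma\ell}2-C\delta .
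\]
With probability at least $1-n^{-3}$, every subarc of $M$ with $\mathrm P_0$-mass $s$ contains a proportion at least $s-C\sqrt{s\log n/n}-C\log n/n$ of the $Y_i$. This follows from Bernstein's inequality and a union bound over the subarcs whose endpoints are quantiles of orders $j/n$. This event does not depend on $u$. Since $\int_{J'}f\le C\ell$, we obtain in all three cases
\begin{equation}\label{lower}
\mathrm P(y_1\in J)\ge\frac1{2\pi}\int_a^b|g''|+\frac{\gamma\ell}2-C\big(\delta+\sqrt{\ell\varepsilon}+\varepsilon\big).
\end{equation}

\noindent\emph{Step 2: mass of the reference.}
Let $A$ be as in Lemma~\ref{L:mono}. For $\theta$ uniform on the sphere,
\[
\Ud\{|x_1|\le s\}=\E\min(1,s/|\theta\cdot e_1|)\le Cs\log(2+1/s).
\]
Lemma~\ref{L:sweep} thus gives, in all three cases,
\begin{equation}\label{upper}
\mu(A)\le\frac1{2\pi}\int_a^b|g''|+C\Big(\frac\delta\ell+\bar\eta\Big).
\end{equation}
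In the first two cases, Lemma~\ref{L:mono} gives $\mathrm P(y_1\in J)\le\mu(A)$. The same holds for the equispaced planar grid, which can be coupled with $\mathrm U_2$ by moving each point by at most $\eta$.

For random directions, spread the mass of the gridpoint $\pm r_j\theta_i$ uniformly over the radii in $[(j-1)/n_R,j/n_R]$. This moves each point by at most $\eta$. Lemma~\ref{L:mono} then gives
\[
\mathrm P(y_1\in J)\le\frac2{n_S}\sum_{i\le n_S/2}\chi_A(\theta_i),\qquad\chi_A(\theta)=\tfrac12\,\mathrm{Leb}\{s\in[-1,1]:s\theta\in A\}\in[0,1].
\]
The set $A$ is determined by a direction $u=\theta_j$, a signed grid radius $r$, and two observations, which supply $a$ and $b$. There are at most $n^3$ such choices. Fix one, and condition on the data and on $\theta_j$. The variables $\chi_A(\theta_i)$, $i\ne j$, are then i.i.d.\ with mean $\mu(A)$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-3}$ and for all these sets at once,
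\begin{equation}\label{bern}
\frac2{n_S}\sum_i\chi_A(\theta_i)\le\mu(A)+C\sqrt{\mu(A)\varepsilon}+C\varepsilon .
\end{equation}

\noindent\emph{Step 3: conclusion.}
Combine \eqref{lower}--\eqref{bern}, using $\int_a^b|g''|\le K_2\ell$ under the square root. The curvature terms cancel, and we are left with
\[
\frac{\gamma\ell}2\le C\Big(\delta+\frac\delta\ell+\bar\eta+\sqrt{\ell\varepsilon}+\varepsilon\Big).
\]
This implies \eqref{gap}. Every point $y$ of the piece is a convex combination of points that satisfy \eqref{tube} and have abscissae in $[a,b]$. Taylor's formula at $y_1$ gives $|y_\perp-g(y_1)|\le L\delta+K_2\ell^2/8$. Moreover, $y_1$ is within $\delta$ of $I$. Hence
\[
|y-c(\pi_I(y_1))|\le2L\delta+K_2\ell^2/8\le C(\delta+\varepsilon^2+\bar\eta^2).
\]
For grids, $\bar\eta\le C(n_R^{-1}+n_S^{-1})\log n$. Both theorems follow. \qed

\subsection{Proof of Theorem~\ref{T:sharp}}

Normalize $\phi(0)=0$, and put $\psi=\Psi\circ c\ge0$ and $Z=\{t\in I:\psi(t)=0\}$. By \eqref{rep}, $Z$ is compact and nonempty, and $Q(0)=\conv c(Z)$. Let $T(x)$ be a maximizer of $x\cdot c(t)-\psi(t)$. It is unique almost everywhere and has density $f$ under $\mu$. Let $\nu$ be the measure on $I$ with density $\nu'=g''/\{2\pi(1+g'^2)\}$. The inequality $\kappa\le2\pi p$ is equivalent to $\nu'\le f$.

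\medskip\noindent\emph{Claim. If an interior point $t_0$ of $I$ is an isolated point of $Z$, then $\nu'(t_0)\le f(t_0)$.}

\smallskip
Suppose not. Choose $\epsilon>0$ and a compact neighborhood $N$ of $t_0$ such that $N\cap Z=\{t_0\}$ and $f\le(1-\epsilon)\nu'$ on $N$. The compact sets $J_\lambda=\{t\in N:\psi(t)\le\lambda\}$ decrease to $\{t_0\}$ as $\lambda\downarrow0$.

Let $\mathbf n(t)$ be the unit vector in the direction of $g'(t)e_1-e_2$. Since $g''>0$, there is $c_0>0$ such that
\begin{equation}\label{conv}
\mathbf n(t)\cdot(c(t)-c(t'))\ge c_0(t-t')^2\qquad(t,t'\in I).
\end{equation}
Let $x_0\in B$ be a positive multiple of $\mathbf n(t_0)$. By \eqref{conv}, $t_0$ is the only maximizer at $x_0$. As $x\to x_0$, we thus have $T(x)\to t_0$ and $\psi(T(x))=x\cdot c(T(x))-\phi(x)\to0$. It follows that $\int_{J_\lambda}f>0$, and hence $\nu(J_\lambda)>0$, for every $\lambda>0$.

Let $E_\lambda$ be the set of points $x$ whose projection on the plane of the arc is $s\,\mathbf n(t)$, with $t\in J_\lambda$ and $s\ge\sqrt\lambda$. Under $\mu$, the polar angle of this projection is uniform and independent of its length. Therefore $\mu(E_\lambda)=(1-o(1))\nu(J_\lambda)$. For $x\in E_\lambda$, the optimality of $T=T(x)$ and \eqref{conv} give
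\[
c_0\sqrt\lambda\,(t-T)^2\le x\cdot(c(t)-c(T))\le\psi(t)-\psi(T)\le\lambda-\psi(T).
\]
So $\psi(T)\le\lambda$ and $|T-t|=O(\lambda^{1/4})$. For small $\lambda$, this means that $T\in J_\lambda$. Then $(1-o(1))\nu(J_\lambda)\le\int_{J_\lambda}f\le(1-\epsilon)\nu(J_\lambda)$, a contradiction. This proves the claim, and (i) is the case $Z=\{t_0\}$.

\medskip
(ii) By uniqueness, $\phi$ is even in $x_1$, so $\psi$ is even and $Z=-Z$. Let $t\in Z$ with $t>0$, and consider the wedge
\[
W_t=\{x:x_2<0,\ |x_1|<|x_2|g'(t)\},\qquad\mu(W_t)=\pi^{-1}\arctan g'(t).
\]
For $x\in W_t$, the function $s\mapsto x\cdot c(s)$ is strictly concave, with its maximum in $(-t,t)$. Since $\psi$ is minimal at $\pm t$, we get $|T(x)|\le t$. Conversely, if $|T(x)|<t$, then $x\cdot c(T(x))\ge x\cdot c(\pm t)$. So $x\cdot c$ has an interior maximum on $[-t,t]$, which forces $x\in\overline W_t$. Hence every positive element of $Z$ solves \eqref{chord}.

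Near zero, the two sides of \eqref{chord} are equivalent to $2f(0)t_*$ and $g''(0)t_*/\pi$, so there are no small positive solutions. If $0$ belonged to $Z$, it would thus be isolated, against the claim. So $0\notin Z$, and we let $t_*$ be the smallest positive element of $Z$. The statements on the center follow from $Q(0)=\conv c(Z)$.

Finally, each $c(t)$ is an extreme point of $\conv M$, so it belongs to $Q(re_1)$ only if it is matched with $re_1$. If $|t|<t_*$, this requires $re_1\in\overline W_{t_*}$. Then $r=0$ and $t\in Z$, which is false. \qed

\subsection{Proof of Theorem~\ref{T:limits}}

Let $\mu_n$ be $\mu$ or the uniform distribution on the grid. Almost surely, $\mu_n\to\mu$ and $\mathrm P_n\to\mathrm P_0$ weakly, and the support of $\mathrm P_n$ lies within $\delta_n$ of $M$. These are the only properties of the sample that we use, so the proof also covers the population curves.

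(i) Fix $r<R$ and $\epsilon>0$. For large $n$, the curve $\cL_n(u_n)$ contains a point $y^n$ matched with $r_nu_n$, where $r_n\ge r$. Let $(x,y)$ be a matched pair with $u_n\cdot(y-y^n)\ge\epsilon$, and put $w=(y-y^n)/\{u_n\cdot(y-y^n)\}$. Monotonicity gives $x\cdot w\ge r$. By \eqref{tube}, $w$ is within $O(\delta_n/\epsilon)$ of an average of the vectors $\tau/(u_n\cdot\tau)$. Hence $N_{u_n}(x)+O(\delta_n/\epsilon)|x|\ge r$.

The left-hand side converges locally uniformly to $N_u(x)$. By the portmanteau theorem,
\[
\limsup_n\mathrm P_n\{y:u_n\cdot(y-y^n)\ge\epsilon\}\le\mu\{N_u\ge r\}.
\]
Under both $\mathrm P_n$ and $\mathrm P_0$, the distribution function of $u_n\cdot y$ converges uniformly to that of $u\cdot Y$, which is Lipschitz. The end piece beyond $y^n$ thus has mass at most $\mu\{N_u\ge r\}+O(\epsilon)+o(1)$. Let $\epsilon\downarrow0$ and $r\uparrow R$. For the other end, note that $e(-u)=e(u)$.

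\medskip
For (ii), we use the following standard stability property:
\begin{equation}\label{stab}
\text{every limit $(x,y)$ of matched pairs, with $x\in B$, is a matched pair for $(\mu,\mathrm P_0)$.}
\end{equation}
Indeed, weak limits of cyclically monotone couplings are cyclically monotone, and there is only one such coupling of $\mu$ and $\mathrm P_0$ (McCann, 1995). Every point $(x',\nabla\phi(x'))$ with $x'\in B$ lies in its support, so it is a limit of matched pairs. Hence $(x-x')\cdot(y-\nabla\phi(x'))\ge0$ at every point $x'\in B$ where $\phi$ is differentiable. This gives $y\in\partial\phi(x)$, and clearly $y\in M$.

(ii) Assume that $u\cdot e_1>0$, and keep the notation of the proof of Theorem~\ref{T:sharp}. Choose $\epsilon\in(0,R)$ such that all maximizers at points $|x|\le\epsilon$ satisfy $|t|\ge t_*/2$. Then $Q(ru)\subset\{y_2\ge g(t_*/2)\}$ for $|r|\le\epsilon$. Since $\psi$ is even, the maximizers at $\epsilon u$ are positive and those at $-\epsilon u$ are negative.

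Consider the part of $\cL_n(u_n)$ that corresponds to $|r|\le\epsilon$. It is connected, being a polygon or the image of an interval under an upper semicontinuous map with convex values. By \eqref{stab}, for large $n$ it contains points with $y_1>0$ and points with $y_1<0$. It therefore contains a point with $y_1=0$. By \eqref{stab} and Carath\'eodory's theorem, the limits of such points lie in $\{y_1=0,\ y_2\ge g(t_*/2)\}$. This closed set is disjoint from $M$. \qed

\subsection{Proof of Theorem~\ref{T:select}}

(i) Let $w$ be the chord between two independent points with distribution $\mathrm P_0$, oriented along $\tau$. Let $w'$ be an independent copy of $w$. Chords are positive combinations of tangents, so $w\cdot w'>0$ almost surely. Let $u$ be a leading unit eigenvector of $\E ww^{\top}=2\,\mathrm{Cov}(Y)$, with eigenvalue $\lambda$. Then
\[
\lambda^2=\E\big[(u\cdot w)(u\cdot w')\,w\cdot w'\big]\le\E\big[|u\cdot w||u\cdot w'|\,w\cdot w'\big]=\big|\E[|u\cdot w|w]\big|^2\le\lambda^2 ,
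\]
where the last step is the Cauchy--Schwarz inequality. So $u\cdot w$ has a constant sign, say nonnegative. Then $u=\lambda^{-1}\E[(u\cdot w)w]$ is a positive combination of tangents, with total weight at least $|u|=1$. Hence $u\cdot\tau\ge\cos\alpha$ on $M$, and $u\in\cA$ by \eqref{intr}.

Let $\cK\subset\cA$ be a compact neighborhood of the set of leading eigenvectors. The result follows because the sample covariance converges to $\mathrm{Cov}(Y)$ and the grid directions become dense.

\medskip
(ii) Let $F$ be the distribution function of $T$, and $G$ that of $x_1$ under $\Ud$. The function $q=F^{-1}\circ G$ is uniformly continuous on $\R$ and strictly increasing on $[-1,1]$.

Let $(x,c(t))$ and $(x',c(t'))$ be matched pairs for $(\Ud,\mathrm P_0)$, with $x,x'\in B$ and $t'>t$. By \eqref{mono}, $x_1'\ge x_1-2\beta$. Hence $1-F(t)\le1-G(x_1-2\beta)$. Together with the symmetric argument, this gives
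\[
q(x_1-2\beta)\le t\le q(x_1+2\beta).
\]
Also, $|t-t'|\le|c(t)-c(t')|\le(1+\beta)|t-t'|$. By \eqref{stab}, therefore, almost surely,
\[
\limsup_n\max_u|\Lambda_n(u)-\Lambda(u\cdot e_1)|\le\omega(\beta),\qquad\Lambda(v)=\frac1m\sum_{j=1}^m\Big\{q\Big(\frac{jv}{m+1}\Big)-q(0)\Big\}^2 .
\]
Here $\omega$ depends only on $d$, $m$ and $f$, and $\omega(\beta)\to0$ as $\beta\to0$.

The function $\Lambda$ is continuous, strictly decreasing on $[-1,0]$ and strictly increasing on $[0,1]$. Its maximizers thus belong to $\{-1,1\}$. Since the grid directions become dense, $\liminf_n|\hat u_n\cdot e_1|$ is as close to one as we wish if $\beta$ is small. This proves the first assertion.

If $\kappa\le2\pi(1-\epsilon)p$, the compact set $\{u:(u\cdot\tau)^2\ge1-\epsilon/2\text{ on }M\}$ is contained in $\cA$ by \eqref{intr}. Theorem~\ref{T:rates}(ii) and the Borel--Cantelli lemma then apply. The last assertion follows from Theorem~\ref{T:limits}(ii), applied along convergent subsequences of $\hat u_n$. \qed

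\subsection{Proof of Theorem~\ref{T:manifold}}

We may assume that $\beta\le1$. Write $x=(v,z)\in\R^k\times\R^{d-k}$. Fix $z\ne0$ and put $a=\kappa_0|z|$. The function $\phi_z=\phi(\cdot,z)$ is convex and $D$-Lipschitz on $\R^k$.

\medskip\noindent\emph{Step 1: the contact set.}
Let $G_z$ be the set of points $v$ that maximize $\phi_z(v')-|v'-w|^2/(4a)$ over $v'$, for some $w\in\R^k$. Let $v\in G_z$ and let $y=(t,y_\perp)$ be matched with $x=(v,z)$. Then $t\in\partial\phi_z(v)$, which forces $w=v-2at$ and
\[
\phi_z(v')\le\phi_z(v)+t\cdot(v'-v)+\frac{|v'-v|^2}{4a}\qquad(v'\in\R^k).
\]
For $y'=(t',y'_\perp)\in K$, we have $\Psi(y')\ge v'\cdot t'+z\cdot y_\perp'-\phi_z(v')$. Taking $v'=v+2a(t'-t)$ gives
\begin{equation}\label{strong}
\Psi(y')-\Psi(y)\ge x\cdot(y'-y)+a|t'-t|^2 .
\end{equation}
Adding the inequalities \eqref{strong} for two points $v,v'\in G_z$ yields $(v-v')\cdot(t-t')\ge2a|t-t'|^2$. The map $v\mapsto w=v-2at$ is therefore $1$-Lipschitz on $G_z$. By construction it is onto $\R^k$, and $|v-w|\le2aD$.

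\medskip\noindent\emph{Step 2: most points are good.}
Call $(v,z)$ \emph{good} if $v\in G_z$ and $|v|+(\beta+\lambda)|z|<R$. Put $\rho_z(s)=\rho(\sqrt{s^2+|z|^2})$, which is nonincreasing and vanishes for $s\ge R$. Put $S=(2\kappa_0D+\beta+\lambda)|z|$. A $1$-Lipschitz map does not increase volume, so
\[
\int_{\rm good}\rho_z(|v|)\,dv\ge\int_{G_z}\rho_z\big(|v|+(\beta+\lambda)|z|\big)\,dv\ge\int_{\R^k}\rho_z(|w|+S)\,dw .
\]
Reducing the radius of a ball by $S$ reduces its volume by at most $S$ times its perimeter. The last integral is thus at least $\int\rho_z(|w|)\,dw-S\,\mathrm{TV}(z)$, where $\mathrm{TV}(z)$ is the total variation of $w\mapsto\rho_z(|w|)$.

The functional $\int|z|\,\mathrm{TV}(z)\,dz$ is linear in $\rho$ and invariant under dilations. For the Gaussian it equals $\E|v|\,\E|z|\le\sqrt{k(d-k)}$. The points that are not good therefore have $\mu$-mass at most $\sqrt{k(d-k)}\,(2\kappa_0D+\beta+\lambda)$.

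\medskip\noindent\emph{Step 3: good points are recovered.}
Let $y$ be matched with a good point $(v,z)$, and put $v_0=v+Dg(t)^{\top}z$. By \eqref{strong} and Taylor's formula,
\begin{equation}\label{slide}
\Psi(y')-\Psi(y)\ge v_0\cdot(t'-t)+\frac a2|t'-t|^2-2\delta|z|\qquad(y'\in K).
\end{equation}
If $\delta=0$, this shows that $y$ is matched with $(v_0,0)\in B$, and we are done.

Let $\delta>0$ and put $H(v')=\phi(v',0)-v'\cdot t+\Psi(y)$. Then $H\ge0$, and $H(v_0)\le2\delta|z|$ by \eqref{slide}. Let $v_1$ minimize $H(v')+(2\delta/\lambda)|v'-v_0|$. Comparison with $v_0$ gives $|v_1-v_0|\le\lambda|z|$, so $(v_1,0)\in B$.

The optimality condition at $v_1$ provides a point $\bar y=(\bar t,\bar y_\perp)\in Q(v_1,0)$ with
\[
|\bar t-t|\le2\delta/\lambda,\qquad(v_1-v_0)\cdot(\bar t-t)\le0 .
\]
Write $\bar y=\sum_i\alpha_iy^i$ as a convex combination of points matched with $(v_1,0)$. Then $\Psi(y^i)-\Psi(y)\le v_1\cdot(t^i-t)$. Combining this with \eqref{slide} and averaging gives $\frac12\kappa_0\sum_i\alpha_i|t^i-t|^2\le2\delta$. By Taylor's formula, $|\bar y_\perp-y_\perp|\le\beta|\bar t-t|+4\delta$. Hence $|\bar y-y|\le4\delta/\lambda+4\delta\le8\delta/\lambda$. \qed

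\subsection{Proof of Proposition~\ref{P:surface}}

We use a classical type of function with nearly constant Hessian determinant and degenerate Hessian; compare Wang (1995). Let $b(t)=\log\log(1/|t|)$ and $\Phi(t)=\frac12(t_1^2/b+b\,t_2^2)$, with $\Phi(0)=0$. As $t\to0$,
\[
D^2\Phi=\mathrm{diag}(1/b,\,b)+O\big(1/\log(1/|t|)\big).
\]
Let $\Omega$ be a centered disc of sufficiently small radius $r_0\le1/2$. On it, $\Phi$ is convex and of class $C^1$, $|\nabla\Phi|\le1/8$, and $\det D^2\Phi\ge1/2$ outside the origin. Put $\psi=\Phi-g/4$ and
\[
\phi(v,z)=\max_{t\in\overline\Omega}\{v\cdot t+zg(t)-\psi(t)\}.
\]
Let $\mathrm P$ be the image of $\mathrm U_3$ under $\nabla\phi$. It is carried by the graph of $g$, and its quantile map is $\partial\phi$.

For $z\in[-1/2,-1/4]$, the function $\psi-zg=\Phi+(|z|-1/4)g$ is strictly convex. Its Hessian determinant is at least $1/2$ and its gradient has norm at most $1/4$. For a Borel set $E\subset\Omega$, the points $(\nabla(\psi-zg)(t),z)$ with $t\in E$ and $z$ in this range thus form a subset of the unit ball of volume at least $\mathrm{Leb}(E)/8$. They are sent to points with abscissae in $E$. Since $\mathrm U_3$ has density at least $1/4\pi$, the bound on the marginal follows.

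Choose $t$ with $0<|t|<r_0/2$ and $\partial_{11}\Phi(t)<\kappa_0/4$. Then $\partial_{11}\psi(t)<0$, so $t$ is not a maximizer at any point $(v,0)$. The oscillation of $\psi$ is at most $r_0/4$, so its convex envelope has a subgradient $v$ at $t$ with $|v|\le1/2$. Hence $Q(v,0)$ contains a point with abscissa $t$. This point is a convex combination of points of the graph with abscissae different from $t$. Since $g$ is strictly convex, it lies strictly above the graph. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Chiappori, P.-A., McCann, R.~J. and Pass, B. (2017). Multi-to one-dimensional optimal transport. \emph{Comm. Pure Appl. Math.} 70, 2405--2444.
\item Figalli, A. (2018). On the continuity of center-outward distribution and quantile functions. \emph{Nonlinear Anal.} 177, 413--421.
\item Genovese, C.~R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.} 40, 941--963.
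\item Ghosal, P. and Sen, B. (2022). Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing. \emph{Ann. Statist.} 50, 1012--1037.
\item Gunsilius, F. and Schennach, S. (2023). Independent nonlinear component analysis. \emph{J. Amer. Statist. Assoc.} 118, 1305--1318.
\item Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.} 49, 1139--1165.
\item Hallin, M., Nordhausen, K. and Radojicic, U. (2026). Directional nonlinear principal components: a measure transportation approach. arXiv:2611.02158.
\item Hastie, T. and Stuetzle, W. (1989). Principal curves. \emph{J. Amer. Statist. Assoc.} 84, 502--516.
\item Jensen, R. (1988). The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations. \emph{Arch. Ration. Mech. Anal.} 101, 1--27.
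\item Kim, A.~K.~H. and Zhou, H.~H. (2015). Tight minimax rates for manifold estimation under Hausdorff loss. \emph{Electron. J. Stat.} 9, 1562--1582.
\item Letrouit, C. and Manole, T. (2026). Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659.
\item McCann, R.~J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80, 309--323.
\item McCann, R.~J. and Pass, B. (2020). Optimal transportation between unequal dimensions. \emph{Arch. Ration. Mech. Anal.} 238, 1475--1520.
\item Milnor, J.~W. (1950). On the total curvature of knots. \emph{Ann. of Math.} 52, 248--257.
\item Nenna, L. and Pass, B. (2020). Variational problems involving unequal dimensional optimal transport. \emph{J. Math. Pures Appl.} 139, 83--108.
\item Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Savin, O. (2007). Small perturbation solutions for elliptic equations. \emph{Comm. Partial Differential Equations} 32, 557--578.
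\item Wang, S. and Wang, X. (2026). One-third H\"older stability of optimal transport maps from log-concave sources. arXiv:2611.05534.
\item Wang, X.-J. (1995). Some counterexamples to the regularity of Monge--Amp\`ere equations. \emph{Proc. Amer. Math. Soc.} 123, 841--845.
\end{list}

\end{document}
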